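# Identifying Prediction Mistakes with a Single Rationalizing Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A judge or doctor may know things that the researcher does not, and outcomes are recorded for only some of her decisions. When can her choices be explained by accurate predictions? Rambachan (2022, 2024) shows that, over a class of linear utility functions, they can be so explained exactly when they contain no misranking. I give a short, self-contained proof of this theorem and of the accompanying identified set. Necessity follows from one conditional average. Sufficiency follows from one explicit model that serves every utility function in the identified set: make the missing outcomes as unfavorable as the bounds allow, and let the choice be the private signal. The same argument reduces the cost and the share of prediction mistakes to one-dimensional searches.

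## 1 Introduction

A judge releases some defendants and detains others, and a researcher later learns which of the released defendants failed to appear in court. Did the judge predict badly? Or do her choices reflect preferences and information that the researcher cannot see?

Rambachan (2022, Theorem 3.1) gives an exact answer.¹ Hold fixed the characteristics that may enter utility. The choices are consistent with accurate beliefs if and only if no released group is riskier than some detained group could possibly be. The condition is simple, but the hypothesis it characterizes ranges over three unknown objects: a utility function, an information structure, and a distribution for the missing outcomes.

This paper proves the theorem by fixing the last two objects in advance. I write down one joint distribution $Q^*$ that depends only on the data and the bounds. Under $Q^*$, optimality of the observed choices is the same statement as the inequalities defining the identified set. Under any other model, averaging the optimality condition gives those inequalities. The complete proof is in Appendix A.1 and uses only elementary properties of conditional expectation. It allows vector outcomes, arbitrary signal spaces, randomized tie-breaking, nonconvex bounds, and choice probabilities of zero or one.

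Two further results come out of the argument. First, it avoids a step of the original proof that fails as written (Section 3.2). Second, it replaces the linear and mixed-integer programs that Rambachan uses to measure mistakes with searches over a scalar threshold (Section 4).

The closest earlier proof is Rambachan's own, which adapts the "no improving action switches" argument of Caplin and Martin (2015). Martin and Marx (2022) bound a decision threshold by average outcomes in binary experiments. Setting missing outcomes to their extreme values is the idea behind the bounds of Manski (1989).

The two probabilistic devices I use are also not mine. Averaging over the signals that lead to an action, and treating the action as a signal, are the two halves of the recommendation principle (Myerson, 1982; Aumann, 1987; Kamenica and Gentzkow, 2011, Proposition 1; Bergemann and Morris, 2016, Theorem 1). Rambachan points out the connection, and Gualdani and Sinha (2020) and Doval et al. (2025) use the principle in related identification problems. My contribution is a shorter proof rather than a new technique. Applied to one scalar and one extreme distribution, these devices give the theorem with no intermediate characterization. None of the cited results is assumed below.

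¹ Result numbers and comparisons refer to the version dated October 3, 2022. I have not examined the proofs in the 2024 published version.

## 2 Screening decisions and accurate beliefs

The framework is that of Rambachan (2022, Sections 2 and 3.1).

### 2.1 Observable data

An individual has characteristics $X=(X_0,X_1)$ in a finite set $\mathcal X=\mathcal X_0\times\mathcal X_1$, with $P(x)>0$ for every $x$, and an outcome $Y^*$ in a finite set $\mathcal Y\subseteq[0,1]^K$. The decision maker chooses $C\in\{0,1\}$, and the outcome is recorded only if $C=1$. The researcher knows $P(x)$ and

$$\pi_c(x):=P(C=c\mid X=x),\qquad P_1(y\mid x):=P(Y^*=y\mid C=1,X=x).$$

Write $\bar y:=\sum_k y_k$ and $\bar Y^*:=\sum_k Y_k^*$. When $\pi_1(x)>0$, let $\mu_1(x):=\sum_y\bar y\,P_1(y\mid x)$.

### 2.2 Missing outcomes

The distribution of $Y^*$ given $C=0$ and $X=x$ is known to lie in a nonempty set $\mathcal B_x$ of distributions on $\mathcal Y$. Let

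$$\bar\mu_0(x):=\max_{R\in\mathcal B_x}\sum_y\bar y\,R(y),$$

and fix a maximizer $R^*_x$. As in the original statement, the notation presumes that the maximum exists. Remark A.1 covers the case where it does not.

### 2.3 Rationalizing models

**Definition 1.** A utility function is *linear* if

$$u(c,y;x_0)=\sum_{k=1}^K\big[u_{1,k}(x_0)\,y_k\,c+u_{0,k}(x_0)(1-y_k)(1-c)\big],$$

where $u_{1,k}(x_0),u_{0,k}(x_0)\le0$ and $u_{1,k}(x_0)+u_{0,k}(x_0)=-1$ for all $k$ and $x_0$. Its *threshold* is $\tau(x_0):=\sum_k|u_{0,k}(x_0)|$.

**Definition 2.** A *model* is a joint distribution $Q$ of $(X,V,C,Y^*)$, where the private signal $V$ takes values in any measurable space. It *rationalizes the choices at $u$* if three conditions hold.

i. *Optimality.* Almost surely, $C$ maximizes $c\mapsto\mathbb E_Q[u(c,Y^*;X_0)\mid X,V]$.

ii. *Information.* $C$ and $Y^*$ are independent given $(X,V)$.

iii. *Data.* There exist $R_x\in\mathcal B_x$ such that, for all $x$ and $y$,

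$$Q(x,1,y)=P(x)\pi_1(x)P_1(y\mid x),\qquad Q(x,0,y)=P(x)\pi_0(x)R_x(y).\tag{1}$$

The *identified set* consists of the linear utility functions at which some model rationalizes the choices.² If it is empty, the decision maker is said to make *systematic prediction mistakes*.

² Rambachan states (i) at every $(x,v)$ rather than almost surely, and the results cover both readings. Necessity uses only the weaker, almost sure condition. The model used for sufficiency is finite, and at any $(x,v)$ of probability zero one may assign an arbitrary posterior and a best response to it.

## 3 Identifying prediction mistakes with one model

### 3.1 Main result

For each $x_0$, define

$$L(x_0):=\max_{x_1:\,\pi_1(x_0,x_1)>0}\mu_1(x_0,x_1),\qquad U(x_0):=\min_{x_1:\,\pi_0(x_0,x_1)>0}\bar\mu_0(x_0,x_1).$$

An empty maximum is $0$ and an empty minimum is $K$, so a choice that is never made imposes no restriction.

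**Definition 3.** The *extreme model* $Q^*$ draws $(X,C,Y^*)$ from (1) with $R_x=R_x^*$ and sets $V=C$.

**Theorem 3.1** (Rambachan, 2022, Theorem 3.1)**.** *Some model rationalizes the choices at some linear utility function if and only if*

$$L(x_0)\le U(x_0)\quad\text{for all }x_0\in\mathcal X_0.\tag{2}$$

The same proof gives Rambachan's Corollary 3.1, with the addition that the model need not vary with the utility function.

**Corollary 3.1.** *A linear utility function lies in the identified set if and only if its threshold satisfies*

$$L(x_0)\le\tau(x_0)\le U(x_0)\quad\text{for all }x_0\in\mathcal X_0.\tag{3}$$

*The extreme model $Q^*$ rationalizes the choices at every such utility function.*

In the pretrial example, a judge with linear utility releases defendants whose expected risk is below her threshold and detains those above it. Each released group therefore has average risk at most the threshold, and each detained group has average risk at least the threshold. Under $Q^*$ the judge knows only which group a defendant belongs to. The group averages are then her predictions, so nothing else needs checking.

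### 3.2 Which steps of earlier arguments are unnecessary?

The original proof passes through Lemma C.1, Theorem C.1 and Lemma B.1 of Rambachan (2022). It first reduces the signal space to a finite one and derives revealed preference inequalities for general utility functions. For the converse, it partitions choices by their conditional outcome distributions and builds a prior, a signal kernel and a randomized choice rule. It then verifies by Bayes' rule that these reproduce the data, and finally specializes to linear utility and optimizes over the missing data. The proof here needs neither the reduction nor the construction, and it has no lemmas.

The shortest alternative I know is to prove the recommendation principle, apply it to each candidate distribution of the missing outcomes, and then eliminate that distribution from the resulting obedience inequalities. The saving over this route is smaller. Choosing $Q^*$ first removes the general equivalence and the elimination step, and no prior or signal kernel is ever formed.

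Avoiding the finite reduction also closes a gap. That reduction (Rambachan, 2022, Appendix C.5.1) merges all signals at which the decision maker is indifferent and breaks the tie with a single probability. Doing so can change the observable data.

**Example** (Merging ties)**.** Take one value of $x$, $K=1$, $\mathcal Y=\{0,\tfrac12,1\}$, $\tau=\tfrac12$, and two equally likely signals. After the first signal, $Y^*=\tfrac12$ and $C=1$. After the second, $Y^*$ is uniform on $\{0,1\}$ and $C=0$. The decision maker is indifferent after both, so merging them makes $C$ independent of $Y^*$. The observable probability that $Y^*=\tfrac12$ given $C=1$ then falls from $1$ to $\tfrac12$. ▲

The example affects only that step. The general characterization it was meant to support is true, and Appendix B proves it.

## 4 Measuring the cost and share of prediction mistakes

Following Rambachan (2022, Section 4.1), assume in this section that $0<\pi_1(x)<1$ for all $x$. Given $\epsilon:\mathcal X\to[0,\infty)$, weaken condition (i) so that the expected utility of $C$ need only be within $\epsilon(X)$ of the maximum. A model satisfying this condition, (ii) and (iii) *$\epsilon$-rationalizes* the choices at $u$. Call $\epsilon$ *feasible* if such a model exists for some linear $u$. Define

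$$d_x(t):=\max\{0,\ \mu_1(x)-t,\ t-\bar\mu_0(x)\}.$$

**Theorem 4.1.** *Some model $\epsilon$-rationalizes the choices at a linear utility function with threshold $\tau$ if and only if $\epsilon(x)\ge d_x(\tau(x_0))$ for all $x$, and in that case $Q^*$ does. Consequently, $\epsilon$ is feasible if and only if*

$$\mu_1(x)-\bar\mu_0(x')\le\epsilon(x)+\epsilon(x')\quad\text{for all }x=(x_0,x_1),\ x'=(x_0,x_1').\tag{4}$$

Criterion (4) is Rambachan's Theorem 4.1. He measures the cost of mistakes by $\underline{\mathcal E}:=\min\sum_xP(x)\epsilon(x)$ and their share by $\underline\lambda:=\min\sum_xP(x)1\{\epsilon(x)>0\}$, with both minima taken over feasible $\epsilon$. He expresses these as a linear program and a mixed-integer program. Keeping the threshold as the unknown gives simpler formulas.

**Corollary 4.1.** *With $x=(x_0,x_1)$,*

$$\underline{\mathcal E}=\sum_{x_0}\min_{t\in[0,K]}\sum_{x_1}P(x)\,d_x(t),\qquad
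\underline\lambda=1-\sum_{x_0}\max_{t\in[0,K]}\sum_{x_1}P(x)\,1\{\mu_1(x)\le t\le\bar\mu_0(x)\}.$$

*For each $x_0$, the maximum is attained at one of the values $\mu_1(x_0,x_1)$.*

## 5 Conclusion

To test for accurate beliefs over linear utility functions, it is enough to examine one decision maker. Her private signal is a recommended choice, and the individuals she rejects are as risky as the bounds permit. If her predictions do not justify the observed choices, then no accurate predictions do.

## References

Aumann, Robert J. 1987. "Correlated Equilibrium as an Expression of Bayesian Rationality." *Econometrica*, 55(1): 1–18.

Bergemann, Dirk, and Stephen Morris. 2016. "Bayes Correlated Equilibrium and the Comparison of Information Structures in Games." *Theoretical Economics*, 11: 487–522.

Caplin, Andrew, and Daniel Martin. 2015. "A Testable Theory of Imperfect Perception." *Economic Journal*, 125: 184–202.

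Doval, Laura, Ran Eilat, Tianhao Liu, and Yangfan Zhou. 2025. "Revealed Information." arXiv:2411.13293.

Gualdani, Cristina, and Shruti Sinha. 2020. "Identification and Inference in Discrete Choice Models with Imperfect Information." arXiv:1911.04529.

Kamenica, Emir, and Matthew Gentzkow. 2011. "Bayesian Persuasion." *American Economic Review*, 101(6): 2590–2615.

Manski, Charles F. 1989. "Anatomy of the Selection Problem." *Journal of Human Resources*, 24(3): 343–360.

Martin, Daniel, and Philip Marx. 2022. "A Robust Test of Prejudice for Discrimination Experiments." *Management Science*, 68(6): 4527–4536.

Myerson, Roger B. 1982. "Optimal Coordination Mechanisms in Generalized Principal–Agent Problems." *Journal of Mathematical Economics*, 10(1): 67–81.

Rambachan, Ashesh. 2022. "Identifying Prediction Mistakes in Observational Data." Working paper, October 3.

Rambachan, Ashesh. 2024. "Identifying Prediction Mistakes in Observational Data." *Quarterly Journal of Economics*, 139(3): 1665–1711.

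## A Proofs

### A.1 Proof of Theorem 3.1 and Corollary 3.1

*Proof.* For a linear utility function,

$$u(1,y;x_0)-u(0,y;x_0)=\sum_k\big[(u_{1,k}(x_0)+u_{0,k}(x_0))y_k-u_{0,k}(x_0)\big]=\tau(x_0)-\bar y.$$

So for any model $Q$, writing $M:=\mathbb E_Q[\bar Y^*\mid X,V]$, condition (i) says that almost surely

$$M\le\tau(X_0)\ \text{ on }\{C=1\},\qquad M\ge\tau(X_0)\ \text{ on }\{C=0\}.\tag{5}$$

**Necessity.** Suppose $Q$ rationalizes the choices at $u$. By (ii), $M=\mathbb E_Q[\bar Y^*\mid X,V,C]$. Hence $M$ and $\bar Y^*$ have the same mean on each event $\{X=x,C=c\}$ with $\pi_c(x)>0$. By (iii), that mean equals $\mu_1(x)$ if $c=1$ and is at most $\bar\mu_0(x)$ if $c=0$. Averaging (5) over each of these events gives (3), and hence (2).

**Sufficiency.** The model $Q^*$ satisfies (iii) by construction and (ii) because $C=V$. Under $Q^*$, we have $M=\mu_1(X)$ on $\{C=1\}$ and $M=\bar\mu_0(X)$ on $\{C=0\}$. Thus (3) implies (5), and $Q^*$ rationalizes the choices at every linear $u$ satisfying (3). Under (2) such a $u$ exists: since $0\le L\le K$, the coefficients $u_{0,k}=-L/K$ and $u_{1,k}=L/K-1$ define a linear utility function with $\tau=L$. □

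**Remark A.1** (Unattained bounds)**.** Suppose $\bar\mu_0(x)$ is only a supremum. The necessity argument shows that $\tau\ge L$ and that, whenever $\pi_0(x)>0$, some $R_x\in\mathcal B_x$ satisfies $\sum_y\bar yR_x(y)\ge\tau(x_0)$. Conversely, the sufficiency argument works with any such $R_x$ in place of $R_x^*$. Taking $\tau=L$, the identified set is nonempty if and only if $L(x_0)\le\bar\mu_0(x)$ whenever $\pi_0(x)>0$, with strict inequality where the supremum is not attained.

### A.2 Proof of Theorem 4.1

*Proof.* Approximate optimality is (5) with $\tau(X_0)+\epsilon(X)$ in the first inequality and $\tau(X_0)-\epsilon(X)$ in the second. Since $\epsilon(X)$ is constant on $\{X=x,C=c\}$, averaging as in Appendix A.1 gives

$$\mu_1(x)-\epsilon(x)\le\tau(x_0)\le\bar\mu_0(x)+\epsilon(x)\quad\text{for all }x.\tag{6}$$

Conversely, (6) is exactly approximate optimality under $Q^*$. Because $\epsilon\ge0$, (6) is equivalent to $\epsilon(x)\ge d_x(\tau(x_0))$ for all $x$.

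Applying (6) at $x$ and $x'$ gives (4). If (4) holds, set

$$\tau(x_0):=\max\Big\{0,\ \max_{x_1}\big[\mu_1(x_0,x_1)-\epsilon(x_0,x_1)\big]\Big\}\in[0,K].$$

This satisfies (6), by (4) and $\bar\mu_0+\epsilon\ge0$. Finally, every function $\tau:\mathcal X_0\to[0,K]$ is the threshold of a linear utility function, namely the one with $u_{0,k}=-\tau/K$ and $u_{1,k}=\tau/K-1$. □

### A.3 Proof of Corollary 4.1

*Proof.* Both objectives are nondecreasing in $\epsilon$. For fixed $\tau$, Theorem 4.1 therefore shows that both are minimized at $\epsilon(x)=d_x(\tau(x_0))$. The values $\tau(x_0)\in[0,K]$ can be chosen separately for each $x_0$, and $d_x(t)=0$ exactly when $\mu_1(x)\le t\le\bar\mu_0(x)$. This gives both formulas.

For the last claim, fix $x_0$. If $t$ lies in some of the intervals $[\mu_1(x),\bar\mu_0(x)]$, then the largest left endpoint among those intervals also lies in each of them. If all the intervals are empty, every $t$ is a maximizer. □

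## B Treatment assignment problems

For completeness, I also prove the general characterization in Rambachan (2022, Theorem C.1), which the proofs above do not use. At this level of generality the argument is the classical recommendation principle.

### B.1 Setting and result

Let $C$ range over any finite set, let $\vec Y$ be a finitely supported vector of potential outcomes, and let $u(c,\vec y;x_0)$ be any real-valued utility function. For each $c$ and $x$, the researcher specifies a nonempty set $\mathcal B_{c,x}$ of distributions for $\vec Y$ that agree with the observed outcomes. A *completion* is a distribution

$$\tilde P(x,c,\vec y)=P(x)\pi_c(x)R_{c,x}(\vec y),\qquad R_{c,x}\in\mathcal B_{c,x}.$$

Definition 2 applies with $\vec Y$ in place of $Y^*$, and (iii) now requires the distribution of $(X,C,\vec Y)$ to be a completion. Write $G_{c,c'}:=u(c,\vec Y;X_0)-u(c',\vec Y;X_0)$.

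**Theorem B.1.** *Some model rationalizes the choices at $u$ if and only if some completion $\tilde P$ satisfies*

$$\mathbb E_{\tilde P}[G_{c,c'}\mid X=x,C=c]\ge0\quad\text{for all }x,c,c'\text{ with }\pi_c(x)>0.\tag{7}$$

Since this holds for each $u$, it characterizes the identified set within any class of utility functions.

### B.2 Proof of Theorem B.1

*Proof.* If $Q$ rationalizes the choices at $u$, then (ii) and (i) give

$$\mathbb E_Q[G_{c,c'}\mid X,V,C]=\mathbb E_Q[G_{c,c'}\mid X,V]\ge0\quad\text{almost surely on }\{C=c\}.$$

Averaging over $\{X=x,C=c\}$ yields (7) for the completion in (iii). Conversely, draw $(X,C,\vec Y)$ from a completion satisfying (7) and set $V=C$. Conditions (ii) and (iii) hold by construction, and (i) is (7). □
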